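\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp convergence bounds for the greedy randomized nonlinear Bregman-Kaczmarz method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The greedy randomized nonlinear Bregman-Kaczmarz method of Xiao and Yin draws one of $n$ equations with probability proportional to its squared residual, and its known convergence factor in expectation has the form $1-\lambda/n$. Under the same hypotheses, it is proved that the factor $n$ can be deleted and that the resulting rate is almost deterministic. With probability at least $1-\delta$, the Bregman distance after $k$ steps is at most $(1-\delta^{1/k}\lambda)^k$ times its initial value, for all $k$ at once. This tail bound is best possible for every $k$ and $\delta$. Two further theorems remove the tangential cone condition near the solution and show that the asymptotic exponent exceeds the Strohmer--Vershynin exponent by an absolute factor.
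\end{abstract}

\section{Introduction}\label{sec:intro}
The problem studied here is
\begin{equation}\label{eq:problem}
\min_{x}\ \varphi(x)\quad\text{subject to}\quad F(x)=0,
\end{equation}
with a convex function $\varphi$ and a continuously differentiable map $F:\R^d\to\R^n$. Kaczmarz methods treat it by linearizing one equation at a time, so that the Jacobian $F'$ never has to be formed.

For linear systems, Strohmer and Vershynin \cite{SV} sampled rows according to their squared norms and obtained the convergence factor $1-\kappa^{-2}$, where $\kappa$ is the scaled condition number. Wang, Li, Bao and Gao \cite{WLBG} sampled nonlinear equations according to their squared residuals. Bregman projections were brought into the nonlinear Kaczmarz method by Gower, Lorenz and Winkler \cite{GLW}, and were combined with residual sampling by Xiao and Yin \cite{XY}. The estimates of \cite{WLBG,GLW,XY} all lose a factor $n$ against that of \cite{SV}. Zhang and Li \cite{ZL} avoided this loss by a threshold rule of Bai--Wu type \cite{BW}, at the price of computing the norms of all $n$ gradients in each step. Later Bregman variants \cite{XGY,BLXL} work with blocks of equations.

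Residual sampling has also been analyzed for linear systems \cite{GMMN,St,Co}. For normalized rows, its one-step gain over uniform sampling is $n\|r\|_4^4/\|r\|_2^4$, where $r$ is the residual, and this ratio can be arbitrarily close to one. Concentration inequalities for the classical randomized Kaczmarz method are given in \cite{ACHLR}.

In this paper, the main theorem of \cite{XY} is strengthened in three ways, with no change to the algorithms. Write its convergence factor as $1-\lambda/n$. First, the number of steps that guarantees relative accuracy $\varepsilon$ with probability $1-\delta$ is lowered
\[
\text{from}\qquad \frac n\lambda\Big(\ln\frac1\varepsilon+\ln\frac1\delta\Big)
\qquad\text{to}\qquad \frac1\lambda\ln\frac1\varepsilon+\ln\frac1\delta .
\]
Thus the factor $n$ disappears, and the cost of confidence no longer depends on the problem. The underlying tail bound is optimal, and no fixed sampling distribution satisfies it. Second, the tangential cone condition is shown to be unnecessary near the solution when $F'$ is Lipschitz. Third, if $\varphi$ is twice differentiable at the solution, the asymptotic exponent is almost surely at least $\frac{41}{40}\lambda$. To the best of our knowledge, the tail bound and this uniform gain are new even for linear systems.

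Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:method} recalls the method and its known rate. The new theorems are proved in Section \ref{sec:conv}. Their sharpness is examined in Section \ref{sec:ex}, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the smallest singular value $s_{\min}$. Let $u_+=\max\{u,0\}$.

\begin{definition}
The Bregman distance of a differentiable convex function $\varphi:\R^d\to\R$ is
\[
D_\varphi(x,y)=\varphi(y)-\varphi(x)-\ip{\nabla\varphi(x)}{y-x}.
\]
The function $\varphi$ is $\sigma$-strongly convex and $M$-smooth, where $0<\sigma\le M$, if
\begin{equation}\label{eq:sandwich}
\frac\sigma2\|x-y\|^2\le D_\varphi(x,y)\le\frac M2\|x-y\|^2,\qquad x,y\in\R^d.
\end{equation}
\end{definition}

In this case the convex conjugate $\varphi^*$ is $\frac1M$-strongly convex and $\frac1\sigma$-smooth, and $\nabla\varphi^*$ is the inverse of $\nabla\varphi$. Moreover, with $x^*=\nabla\varphi(x)$,
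\begin{equation}\label{eq:fenchel}
D_\varphi(x,y)=\varphi^*(x^*)-\ip{x^*}{y}+\varphi(y).
\end{equation}

\begin{prop}[Ville's inequality \cite{Vi}]\label{prop:ville}
If $(L_k)_{k\ge0}$ is a nonnegative supermartingale and $c>0$, then $\mathbb P(\sup_kL_k>c)\le\E[L_0]/c$.
\end{prop}

\section{The greedy randomized nonlinear Bregman-Kaczmarz method}\label{sec:method}
This section recalls the two methods of \cite{XY} and the theorem to be improved.

Given $x$ and an index $i$ with $a=\nabla F_i(x)\ne0$, the next iterate is $x_+=\nabla\varphi^*(\nabla\varphi(x)-ta)$. The \emph{exact} and the \emph{relaxed} step sizes are, respectively,
\begin{equation}\label{eq:steps}
t_\varphi=\mathop{\rm argmin}_{t\in\R}\big\{\varphi^*(\nabla\varphi(x)-ta)+t(\ip ax-F_i(x))\big\},
\qquad t_\sigma=\sigma\frac{F_i(x)}{\|a\|^2}.
\end{equation}
The exact step is a Bregman projection and satisfies
\begin{equation}\label{eq:hyper}
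F_i(x)+\ip{a}{x_+-x}=0 .
\end{equation}
Algorithm \ref{alg} contains both methods. Unless stated otherwise, every result below applies to both.

\begin{algorithm}[htbp]
\caption{The exact and the relaxed method of \cite{XY}}\label{alg}
\begin{algorithmic}[1]
\Require $x_0\in\R^d$ and one of the two rules in \eqref{eq:steps}.
\For{$k=0,1,\dots$}
\State if $F(x_k)=0$, set $x_j=x_k$ for all $j>k$ and stop
\State draw $i_k=i$ with probability $F_i(x_k)^2/\|F(x_k)\|^2$
\State compute $t_k$ by \eqref{eq:steps}, or set $t_k=0$ if $\nabla F_{i_k}(x_k)=0$
\State $x_{k+1}=\nabla\varphi^*(\nabla\varphi(x_k)-t_k\nabla F_{i_k}(x_k))$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{ass}
The function $\varphi$ satisfies \eqref{eq:sandwich}, $F(\hat x)=0$, and $F'(x)$ has full column rank on the compact set $\B=\{x:D_\varphi(x,\hat x)\le D_\varphi(x_0,\hat x)\}$.
\end{assumption}

Throughout, let
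\[
D_k=D_\varphi(x_k,\hat x),\qquad G(x)=F(x)-F'(x)(x-\hat x),\qquad
\kappa=\max_{x\in\B}\frac{\|F'(x)\|_F}{s_{\min}(F'(x))}.
\]
The tangential cone condition of \cite{GLW,XY} concerns all pairs of points. Only the pairs $(x,\hat x)$ are needed here, for which it reads
\begin{equation}\label{eq:cone}
|G_i(x)|\le\eta\,|F_i(x)|.
\end{equation}
For $\eta\ge0$ put
\begin{equation}\label{eq:lambda}
\tau=\begin{cases}\sigma/2-\eta\sigma&\text{(relaxed method)},\\ \sigma/2-\eta M&\text{(exact method)},\end{cases}
\qquad \lambda=\frac{2\tau}{(1+\eta)^2M\kappa^2},
\end{equation}
and call $\eta$ \emph{admissible} if $\tau>0$. Then $\eta<\frac12$ and $0<\lambda\le\kappa^{-2}\le1/d$.

\begin{theorem}[{\cite[Theorem 4.1]{XY}}]\label{thm:old}
Under Assumption \ref{ass}, if every $F_i$ satisfies the tangential cone condition on $\B$ with an admissible $\eta$, then
\[
\E[D_k]\le\Big(1-\frac\lambda n\Big)^kD_0 .
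\]
\end{theorem}

Two details have been adjusted in this restatement. Smoothness of $\varphi$ is assumed for both methods, since both rates in \cite{XY} contain $M$. Also, the condition number is printed in \cite{XY} as a minimum, whereas the proof requires the maximum $\kappa$; see Section \ref{sec:limits}.

Theorem \ref{thm:old} has the same order as the bound for uniform sampling in \cite{GLW}, so it does not explain the advantage observed for the greedy rule.

\section{Convergence analysis}\label{sec:conv}
The analysis rests on the fact that the \emph{reciprocal} of the progress in one step is controlled by a likelihood ratio, namely that of the sampling rule of \cite{SV} with respect to the residual rule. Three lemmas prepare the main theorem. The first two are known estimates, see \cite[Lemma 4.18]{GLW} and \cite{XY}. They are stated under Assumption \ref{ass} with $\eta$ admissible, and are proved here because they are needed at a single point.

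\begin{lemma}\label{lem:descent}
If $F_i(x)\neq0$ and \eqref{eq:cone} holds for this $x$ and $i$, then $\nabla F_i(x)\ne0$ and
\begin{equation}\label{eq:descent}
D_\varphi(x_+,\hat x)\le D_\varphi(x,\hat x)-\tau\frac{F_i(x)^2}{\|\nabla F_i(x)\|^2}.
\end{equation}
Both step sizes satisfy $|t|\le M|F_i(x)|/\|\nabla F_i(x)\|^2$.
\end{lemma}
\begin{proof}
Let $a=\nabla F_i(x)$ and $x^*=\nabla\varphi(x)$. If $a=0$, then $G_i(x)=F_i(x)$, which contradicts \eqref{eq:cone}. Put
\[
h(t)=\varphi^*(x^*-ta)-\varphi^*(x^*)+t(\ip ax-F_i(x)).
\]
Smoothness of $\varphi^*$ gives $h(t)\le-tF_i(x)+t^2\|a\|^2/(2\sigma)$, hence
\[
h(t_\varphi)\le h(t_\sigma)\le-\frac{\sigma F_i(x)^2}{2\|a\|^2}.
\]
Since $h$ is $\|a\|^2/M$-strongly convex and $h'(0)=-F_i(x)$, we have $|t_\varphi|\le M|F_i(x)|/\|a\|^2$, while $|t_\sigma|=\sigma|F_i(x)|/\|a\|^2$. By \eqref{eq:fenchel},
\[
D_\varphi(x_+,\hat x)-D_\varphi(x,\hat x)=h(t)+tG_i(x)\le h(t)+\eta|t||F_i(x)|,
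\]
and \eqref{eq:descent} follows.
\end{proof}

\begin{lemma}\label{lem:eb}
If $x\in\B$ and $\|F'(x)(x-\hat x)\|\le(1+\eta)\|F(x)\|$, then
\begin{equation}\label{eq:eb}
\tau\|F(x)\|^2\ge\lambda\|F'(x)\|_F^2\,D_\varphi(x,\hat x).
\end{equation}
This applies in particular when \eqref{eq:cone} holds at $x\in\B$ for all $i$.
\end{lemma}
\begin{proof}
We have $(1+\eta)^2\|F(x)\|^2\ge\kappa^{-2}\|F'(x)\|_F^2\|x-\hat x\|^2$, and $\|x-\hat x\|^2\ge\frac2MD_\varphi(x,\hat x)$. The last assertion follows from $\|G(x)\|\le\eta\|F(x)\|$.
\end{proof}

\begin{lemma}\label{lem:prob}
Let $0<\lambda\le1$ and let $(\mathcal F_k)$ be a filtration. Let $Y_k\ge0$ be $\mathcal F_k$-measurable, with $Y_0$ constant, and let $Z_k\ge0$ be $\mathcal F_{k+1}$-measurable. Suppose that
\[
\E[Z_k\mid\mathcal F_k]\le1,\qquad Y_{k+1}\le(1-\lambda/Z_k)_+Y_k,
\]
where the factor is read as $0$ if $Z_k=0$.
\begin{enumerate}
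\item[(i)] For $0<\delta<1$, with probability at least $1-\delta$, $Y_k\le(1-\delta^{1/k}\lambda)^kY_0$ for all $k\ge1$.
\item[(ii)] If $Z_k\ge\lambda$ for all $k$, then $\E[Y_k^p]\le(1-\lambda)^{pk}Y_0^p$ for $0<p\le1/\lambda$.
\item[(iii)] If $\lambda\le\frac12$, then $\E[Y_k]\le(1-\lambda)^kY_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The products $L_k=Z_0\cdots Z_{k-1}$ form a nonnegative supermartingale with $L_0=1$. By Proposition \ref{prop:ville}, the event $\sup_kL_k\le1/\delta$ has probability at least $1-\delta$. On this event, fix $k$. If $Z_j\le\lambda$ for some $j<k$, then $Y_k=0$. Otherwise, two applications of the arithmetic-geometric mean inequality give
\[
\prod_{j<k}\Big(1-\frac\lambda{Z_j}\Big)\le\Big(1-\frac\lambda k\sum_{j<k}\frac1{Z_j}\Big)^k
\le\big(1-\lambda L_k^{-1/k}\big)^k\le(1-\delta^{1/k}\lambda)^k .
\]

(ii) If $\lambda=1$, then $Z_0=1$ and $Y_1=0$ almost surely. Let $\lambda<1$. By Jensen's inequality it suffices to treat $p=1/\lambda$. The function $u(1-u)^{p-1}$ attains its maximum on $[0,1]$ at $u=\lambda$. Taking $u=\lambda/z$ and multiplying by $(1-u)/u$ yields
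\[
(1-\lambda/z)^p\le(1-\lambda)^{p-1}(z-\lambda),\qquad z\ge\lambda .
\]
Hence $\E[Y_{k+1}^p\mid\mathcal F_k]\le(1-\lambda)^pY_k^p$.

(iii) Since $z+1/z\ge2$ and $1-2\lambda\ge0$, we have $(1-\lambda/z)_+\le1-2\lambda+\lambda z$ for $z\ge0$. Now take conditional expectations.
\end{proof}

The main result can now be stated. Its hypotheses are implied by those of Theorem \ref{thm:old}.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and let \eqref{eq:cone} hold for all $x\in\B$ and all $i$ with an admissible $\eta$.
\begin{enumerate}
\item[(i)] For every $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\frac\sigma2\|x_k-\hat x\|^2\le D_k\le\big(1-\delta^{1/k}\lambda\big)^kD_0\le e^{-\lambda(k-\ln(1/\delta))}D_0
\quad\text{for all }k\ge1 .
\end{equation}
\item[(ii)] For all $k\ge1$ and $0<p\le1/\lambda$,
\[
\big(\E[D_k^p]\big)^{1/p}\le(1-\lambda)^kD_0 .
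\]
In particular, $\E[D_k]\le(1-\lambda)^kD_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:descent} and induction, $D_k$ is nonincreasing and $x_k\in\B$. Let $\mathcal F_k$ be generated by the first $k$ steps. If $x_k=\hat x$, then $D_{k+1}=0$ and we put $Z_k=1$. Otherwise $F(x_k)\ne0$ by \eqref{eq:eb}, and we put
\begin{equation}\label{eq:Z}
Z_k=\frac{\|\nabla F_{i_k}(x_k)\|^2}{\|F'(x_k)\|_F^2}\cdot\frac{\|F(x_k)\|^2}{F_{i_k}(x_k)^2}.
\end{equation}
The second factor is the reciprocal of the sampling probability, so
\[
\E[Z_k\mid\mathcal F_k]=\sum_{i:\,F_i(x_k)\ne0}\frac{\|\nabla F_i(x_k)\|^2}{\|F'(x_k)\|_F^2}\le1 .
\]
From \eqref{eq:descent} and \eqref{eq:eb},
\[
0\le D_{k+1}\le D_k-\frac1{Z_k}\frac{\tau\|F(x_k)\|^2}{\|F'(x_k)\|_F^2}\le\Big(1-\frac\lambda{Z_k}\Big)D_k ,
\]
which also shows that $Z_k\ge\lambda$. Parts (i) and (ii) of Lemma \ref{lem:prob} therefore apply with $Y_k=D_k$. The last inequality in \eqref{eq:main} follows from $k\delta^{1/k}\ge k-\ln(1/\delta)$.
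\end{proof}

\begin{remark}
By \eqref{eq:main}, with probability at least $1-\delta$ one has $D_k\le\varepsilon D_0$ whenever $k\ge\lambda^{-1}\ln(1/\varepsilon)+\ln(1/\delta)$. For instance, a failure probability of $10^{-9}$ costs $21$ additional iterations on any problem.

The proof uses only \eqref{eq:descent} and \eqref{eq:eb} along the iterates. It therefore carries over to nonsmooth or constrained $\varphi$ whenever these two inequalities are available, as for the sparse Kaczmarz method on linear systems \cite{SL}.
\end{remark}

Condition \eqref{eq:cone} is restrictive. For $F(u,w)=(u+w^2,w)$ it fails on the parabola $u=-w^2$, and thus in every neighborhood of the solution. However, an equation that violates \eqref{eq:cone} near $\hat x$ has a small residual and is rarely drawn. This leads to the following theorem, in which $\eta$ is a free parameter.

\begin{theorem}\label{thm:nocone}
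Let Assumption \ref{ass} hold with $d\ge2$, and let $F'$ be $L$-Lipschitz on the convex hull of $\B$. Choose any admissible $\eta>0$ and set
\[
s=\min_{x\in\B}s_{\min}(F'(x)),\qquad\gamma=\frac{(1+\eta)^2L^2}{2\sigma\eta^2s^2}.
\]
Then, without any cone condition, \eqref{eq:main} holds with probability at least $1-\delta-\gamma D_0/\lambda$.
\end{theorem}
\begin{proof}
We may assume that $\gamma D_0\le1$. Let $x\in\B\setminus\{\hat x\}$ and $D=D_\varphi(x,\hat x)$. Then
\[
\|G(x)\|\le\frac L2\|x-\hat x\|^2\le\frac{L}{2s}\sqrt{\frac{2D}\sigma}\,\|F'(x)(x-\hat x)\|
=\frac{\eta\sqrt{\gamma D}}{1+\eta}\,\|F'(x)(x-\hat x)\| .
\]
As $\gamma D\le1$, this gives $\|F'(x)(x-\hat x)\|\le(1+\eta)\|F(x)\|$. Hence \eqref{eq:eb} holds, and $\|G(x)\|^2\le\eta^2\gamma D\|F(x)\|^2$. Call an index \emph{bad} at $x$ if it violates \eqref{eq:cone}. The probability of drawing a bad index is
\begin{equation}\label{eq:bad}
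\sum_{i\text{ bad}}\frac{F_i(x)^2}{\|F(x)\|^2}\le\frac{\|G(x)\|^2}{\eta^2\|F(x)\|^2}\le\gamma D .
\end{equation}

Let $\tilde x_k$ follow $x_k$ until a bad index is drawn, at which step it moves to $\hat x$ and stays there. By Lemma \ref{lem:descent}, $\tilde x_k\in\B$ for all $k$. Put $Y_k=D_\varphi(\tilde x_k,\hat x)$, and define $Z_k$ by \eqref{eq:Z} if $\tilde x_k\neq\hat x$ and by $Z_k=1$ otherwise. As before, $\E[Z_k\mid\mathcal F_k]\le1$. The inequality $Y_{k+1}\le(1-\lambda/Z_k)_+Y_k$ is trivial at a bad step, and follows from \eqref{eq:descent} and \eqref{eq:eb} at any other step.

By \eqref{eq:bad} and Lemma \ref{lem:prob}(iii), the two sequences ever differ with probability at most
\[
\gamma\sum_{k\ge0}\E[Y_k]\le\gamma D_0/\lambda .
\]
Lemma \ref{lem:prob}(i) completes the proof.
\end{proof}

For linear systems and $\varphi=\frac12\|\cdot\|^2$, the factor $1-\lambda$ equals the factor $1-\kappa^{-2}$ of \cite{SV}. No step-by-step estimate of $D_k$ can improve this exponent by an absolute factor (Section \ref{sec:limits}). The obstruction is a point that is equally far from all the hyperplanes.

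The random steps destroy this balance over time. To capture the effect, a correction that is largest at balanced points is added to the norm. Smoothed Lyapunov functions are a familiar device in stochastic optimization, see \cite{DD}; the one below is designed for the residual rule. Two scalar inequalities are needed. Let
\[
\chi(\rho)=\frac{\rho^2}4+\frac{\rho^4}8,\qquad
R(\rho,z)=\max_{w\in\R}\big\{zw-\chi(\rho+w)+\chi(\rho)+\chi'(\rho)w\big\}.
\]

\begin{lemma}\label{lem:scalar}
For $r,\rho\in\R$ put $P=r^2-1$ and $S=\rho^2-1$, and define the positive functions
\[
f_1(r)=\tfrac18+\tfrac78P+3P^2,\qquad f_2(\rho)=\tfrac14-\tfrac12S+S^2 .
\]
Then, for all $|\xi|\le1$,
\begin{align}
r^2R(\rho,\xi r)&\le\xi^2\big(f_1(r)+f_2(\rho)\big),\label{eq:s1}\\
\tfrac92r^4+r^3\rho-f_1(r)-f_2(\rho)&\ge\tfrac{41}8r^2+\tfrac92(r\rho+r\rho^3-2)+4(1-\rho^4).\label{eq:s2}
\end{align}
\end{lemma}
\begin{proof}
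Both $f_1$ and $f_2$ have negative discriminants as quadratics in $P$ and $S$, so they are positive.

Since $R(-\rho,-z)=R(\rho,z)$, we may take $r,\rho\ge0$ in \eqref{eq:s1}. For every real $\theta$,
\begin{align*}
\chi(\rho+w)-\chi(\rho)-\chi'(\rho)w&=\tfrac14(1+\rho^2)w^2+\tfrac18(w^2+2\rho w)^2\\
&\ge\tfrac14(1+\rho^2)w^2+\tfrac12\theta(w^2+2\rho w)-\tfrac12\theta^2 .
\end{align*}
Consequently, whenever the denominator is positive,
\[
R(\rho,z)\le\frac{(z-\theta\rho)^2}{1+\rho^2+2\theta}+\frac{\theta^2}2 .
\]
Put $u=\rho^2$, $z=\xi r$ and $\theta=\frac12\xi\min\{u,1\}$. The denominator is then at least $\max\{1,u\}$, so that
\[
r^2R(\rho,\xi r)\le\xi^2(\alpha_4r^4-\alpha_3r^3+\alpha_2r^2),\quad
(\alpha_4,\alpha_3,\alpha_2)=\begin{cases}(1,\,u^{3/2},\,\frac14u^3+\frac18u^2),&u\le1,\\ (u^{-1},\,u^{-1/2},\,\frac38),&u\ge1.\end{cases}
\]
Because $r^3\ge1+\frac32P$ and $\alpha_4\le1$, the polynomial in parentheses is at most $c_0(u)+c_1(u)P+P^2$, where
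\[
c_0=\alpha_4-\alpha_3+\alpha_2,\qquad c_1=2\alpha_4-\tfrac32\alpha_3+\alpha_2 .
\]
Here $c_0$ is continuously differentiable and $c_1$ is continuous, with $c_0(1)=\frac38$, $c_0'(1)=-\frac12$ and $c_1(1)=\frac78$. For $0<u<1$, using $2\sqrt u\le1+u$,
\[
c_0''=-\tfrac34u^{-1/2}+\tfrac32u+\tfrac14\le1,\qquad
-c_1'=\tfrac94\sqrt u-\tfrac14u-\tfrac34u^2\in[0,\tfrac32].
\]
For $u>1$,
\[
c_0''=2u^{-3}-\tfrac34u^{-5/2}\le\tfrac54,\qquad -c_1'=2u^{-2}-\tfrac34u^{-3/2}\in[-\tfrac34,\tfrac54].
\]
Thus $c_0\le\frac38-\frac12S+\frac58S^2$ and $|c_1-\frac78|\le\frac32|S|$. Now \eqref{eq:s1} follows from $\frac32|PS|\le2P^2+\frac38S^2$.

For \eqref{eq:s2}, collect the terms that contain $r\rho$ and substitute $r\rho=1+\frac12(P+S)-\frac12(r-\rho)^2$. The left side minus the right side becomes
\[
2P^2-\tfrac74PS+\tfrac34S^2+\tfrac12(r-\rho)^2\big(\tfrac92+\tfrac92\rho^2-r^2\big).
\]
The Cauchy--Schwarz inequality gives $r^2\le\frac97(r+\rho)^2+\frac92\rho^2$, so the last term is at least $-\frac9{14}(P-S)^2$. The whole expression is therefore at least $\frac1{28}(38P^2-13PS+3S^2)$, which is nonnegative.
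\end{proof}

\begin{lemma}\label{lem:lyap}
Let $a_1,\dots,a_m\in\R^d$ satisfy $\|a_i\|\le1$, and let $\mu_i>0$ sum to one. Suppose that $\Sigma=\sum_i\mu_ia_ia_i^T\succeq\nu I$ with $\nu>0$. Then there is a continuous, positively homogeneous function $V$ with $\frac{75}8\|v\|\le V(v)\le10\|v\|$ such that, for all $v\ne0$,
\begin{equation}\label{eq:lyap}
\sum_i\frac{\mu_i\ip{a_i}v^2}{v^T\Sigma v}\,V\big(v-\ip{a_i}va_i\big)\le\Big(1-\frac{41}{80}\nu\Big)V(v).
\end{equation}
\end{lemma}
\begin{proof}
For $w\in\R^m$ write $\mu(w)=\sum_i\mu_iw_i$; products and functions of such vectors are taken entrywise. Define $(Ay)_i=\ip{a_i}y/\sqrt\nu$, so that $\mu((Ay)^2)\ge\|y\|^2$. Set $V(0)=0$ and
\[
g(v)=\max_{y\in\R^d}\big\{\ip vy-\mu(\chi(Ay))\big\},\qquad
V(v)=\|v\|\Big(9+\frac38+g\Big(\frac v{\|v\|}\Big)\Big).
\]
The function $g$ is nonnegative, finite and convex, so $V$ is continuous. By homogeneity, let $\|v\|=1$.

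\emph{Step 1: the maximizer.} Let $y$ attain $g(v)$, and put $r=Av$ and $\rho=Ay$. The optimality condition is
\begin{equation}\label{eq:opt}
\ip vz=\mu\big(\chi'(\rho)Az\big)=\tfrac12\mu\big((\rho+\rho^3)Az\big),\qquad z\in\R^d .
\end{equation}
Take $z=v$, and then $z=y$ together with $2\ip vy\le1+\|y\|^2\le1+\mu(\rho^2)$. This gives
\begin{equation}\label{eq:moments}
\mu(r\rho+r\rho^3)=2,\qquad\mu(\rho^4)\le1 .
\end{equation}
Hence $\mu(\rho^2)\le1$, $\mu(\chi(\rho))\le\frac38$ and $g(v)=\mu(\frac14\rho^2+\frac38\rho^4)\le\frac58$. The bounds on $V$ follow.

If $0<\|v'\|\le1$ and $y'$ attains $g(v'/\|v'\|)$, then $\mu(\chi(Ay'))\le\frac38$ as just shown, and so
\begin{equation}\label{eq:Vg}
V(v')=9\|v'\|+\ip{v'}{y'}+\|v'\|\big(\tfrac38-\mu(\chi(Ay'))\big)\le9\|v'\|+\tfrac38+g(v').
\end{equation}
The resulting inequality also holds for $v'=0$.

\emph{Step 2: one update.} Let $v_i=v-\ip{a_i}va_i=v-\sqrt\nu\,r_ia_i$. Since $\|a_i\|\le1$, we have $\|v_i\|^2\le1-\nu r_i^2$, and thus $\|v_i\|\le1-\frac12\nu r_i^2$. The symmetric matrix $K_{ij}=\nu a_i^T\Sigma^{-1}a_j$ satisfies
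\begin{equation}\label{eq:K}
|K_{ij}|\le1,\qquad\sum_j\mu_jK_{ij}^2=\nu^2a_i^T\Sigma^{-1}a_i\le\nu,\qquad
\sqrt\nu\ip{a_i}z=\sum_j\mu_jK_{ij}(Az)_j .
\end{equation}
Write the maximizer for $g(v_i)$ as $y+z$, and let $w=Az$. By \eqref{eq:opt} and \eqref{eq:K},
\begin{align*}
g(v_i)&=g(v)-\nu r_i\rho_i+\sum_j\mu_j\big[-r_iK_{ij}w_j-\chi(\rho_j+w_j)+\chi(\rho_j)+\chi'(\rho_j)w_j\big]\\
&\le g(v)-\nu r_i\rho_i+\sum_j\mu_jR(\rho_j,-K_{ij}r_i).
\end{align*}
Together with \eqref{eq:Vg}, this shows that
\begin{equation}\label{eq:one}
V(v)-V(v_i)\ge\tfrac92\nu r_i^2+\nu r_i\rho_i-\sum_j\mu_jR(\rho_j,-K_{ij}r_i).
\end{equation}

\emph{Step 3: averaging.} By \eqref{eq:s1}, \eqref{eq:K}, the symmetry of $K$ and the positivity of $f_1$ and $f_2$,
\[
\sum_{i,j}\mu_i\mu_jr_i^2R(\rho_j,-K_{ij}r_i)\le\sum_{i,j}\mu_i\mu_jK_{ij}^2\big(f_1(r_i)+f_2(\rho_j)\big)\le\nu\,\mu\big(f_1(r)+f_2(\rho)\big).
\]
Multiply \eqref{eq:one} by $\mu_ir_i^2$ and sum over $i$. Then \eqref{eq:s2} and \eqref{eq:moments} yield
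\[
\sum_i\mu_ir_i^2\big(V(v)-V(v_i)\big)\ge\nu\,\mu\big(\tfrac92r^4+r^3\rho-f_1(r)-f_2(\rho)\big)\ge\tfrac{41}8\,\nu\,\mu(r^2).
\]
Dividing by $\mu(r^2)$ and using $V(v)\le10$ proves \eqref{eq:lyap}.
\end{proof}

\begin{theorem}\label{thm:asym}
In addition to the hypotheses of Theorem \ref{thm:main}, let $\varphi$ be twice differentiable at $\hat x$ with Hessian $H$. With $J=F'(\hat x)$, put
\[
\nu=\frac{s_{\min}^2(JH^{-1/2})}{\|JH^{-1/2}\|_F^2}\quad\text{(exact method)},\qquad
\nu=\frac{\sigma\,s_{\min}^2(JH^{-1/2})}{\|J\|_F^2}\quad\text{(relaxed method)}.
\]
Then $\nu\ge\sigma/(M\kappa^2)\ge\lambda$, and almost surely
\begin{equation}\label{eq:asym}
\limsup_{k\to\infty}D_k^{1/k}\le\Big(1-\frac{41}{80}\nu\Big)^2\le e^{-\frac{41}{40}\nu}.
\end{equation}
If $F$ is affine and $\varphi$ is quadratic, then moreover
\begin{equation}\label{eq:lin}
\E\big[D_k^{1/2}\big]\le\frac{16}{15}\Big(1-\frac{41}{80}\nu\Big)^kD_0^{1/2},\qquad k\ge0 .
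\end{equation}
\end{theorem}
\begin{proof}
The lower bound on $\nu$ follows from $\sigma I\preceq H\preceq MI$. Let $b_i=H^{-1/2}\nabla F_i(\hat x)$. Put $\omega_i=\|b_i\|^2$ for the exact method, and $\omega_i=\|\nabla F_i(\hat x)\|^2/\sigma\ge\|b_i\|^2$ for the relaxed method. For the indices with $b_i\ne0$, set
\[
a_i=b_i/\sqrt{\omega_i},\qquad\mu_i=\omega_i\Big/\sum_j\omega_j .
\]
Then $\Sigma=\sum_ib_ib_i^T/\sum_j\omega_j\succeq\nu I$, and Lemma \ref{lem:lyap} provides a function $V$.

Consider one step from $x\neq\hat x$, and write $v=H^{1/2}(x-\hat x)$ and $v_+=H^{1/2}(x_+-\hat x)$. By \eqref{eq:sandwich} and \eqref{eq:descent}, $\|v_+\|=O(\|v\|)$. As $v\to0$ we have $F_i(x)=\ip{b_i}v+o(\|v\|)$. Since $J$ has full column rank, the index $i$ is drawn with probability
\[
\frac{\ip{b_i}v^2}{\sum_j\ip{b_j}v^2}+o(1).
\]
For $b_i\ne0$ the fraction is the weight in \eqref{eq:lyap}. The indices with $b_i=0$ contribute $o(\|v\|)$ to the expectation of $V(v_+)$.

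Let $b_i\ne0$. Lemma \ref{lem:descent} gives $t=O(\|v\|)$. Expanding $\nabla\varphi(x_+)=\nabla\varphi(x)-t\nabla F_i(x)$ at $\hat x$ therefore gives $v_+=v-tb_i+o(\|v\|)$. For the relaxed method, $t=\ip{b_i}v/\omega_i+o(\|v\|)$ by \eqref{eq:steps}. The same holds for the exact method, because \eqref{eq:hyper} implies $\ip{b_i}{v_+}=o(\|v\|)$. Hence
\[
v_+=v-\ip{a_i}va_i+o(\|v\|).
\]
The function $V$ is homogeneous and uniformly continuous on bounded sets, so \eqref{eq:lyap} yields
\begin{equation}\label{eq:drift}
\E[V(v_+)]\le\big(1-\tfrac{41}{80}\nu+o(1)\big)V(v).
\end{equation}

Let $V_k=V(H^{1/2}(x_k-\hat x))$ and fix $q>1-\frac{41}{80}\nu$. By \eqref{eq:drift}, there is $\varepsilon>0$ such that $\E[V_{k+1}\mid\mathcal F_k]\le qV_k$ whenever $D_k\le\varepsilon$. As $D_k$ is nonincreasing, $(\mathbf 1_{\{D_\ell\le\varepsilon\}}q^{-k}V_k)_{k\ge\ell}$ is a nonnegative supermartingale for each $\ell$, and so it is almost surely bounded. By Theorem \ref{thm:main}, almost surely $D_\ell\le\varepsilon$ for some $\ell$. Thus $\limsup_kV_k^{1/k}\le q$ almost surely. Since $D_k=O(V_k^2)$, letting $q$ decrease along a sequence proves \eqref{eq:asym}.

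If $F$ is affine and $\varphi$ is quadratic, all the error terms vanish and $D_\varphi(x,\hat x)=\frac12\|v\|^2$. Iterating \eqref{eq:drift} and using the bounds on $V$ gives \eqref{eq:lin}.
\end{proof}

\begin{remark}
The rate \eqref{eq:asym} does not depend on $\eta$. It is smaller than $1-\nu$ whenever $d\ge11$, because $\nu\le1/d$. The value of $\nu$ for the exact method is never below that for the relaxed method. This reverses the order of the two bounds in Theorem \ref{thm:old}, which was noted as a drawback in \cite{XY}.
\end{remark}

\begin{remark}
For a linear system with $d\ge2$ and $\varphi=\frac12\|\cdot\|^2$, one has $\lambda=\nu=\kappa^{-2}$. H\"older's inequality gives $\E[D_k]\le\E[D_k^{1/2}]^{2/3}\E[D_k^2]^{1/3}$. By \eqref{eq:lin} and Theorem \ref{thm:main}(ii),
\[
\E\|x_k-\hat x\|^2\le1.05\,\exp\Big(-\frac{121}{120}\,\frac k{\kappa^2}\Big)\|x_0-\hat x\|^2 .
\]
For $\kappa\ge8$ this decays strictly faster than the bound $(1-\kappa^{-2})^k$ of \cite{SV}, with a gain that does not vanish as $n$ or $d$ grows.
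\end{remark}

\section{Examples}\label{sec:ex}
The bounds are now tested on linear systems for which the iteration can be followed exactly. In all examples $\hat x=0$ and $\eta=0$. Unless stated otherwise $\varphi=\frac12\|\cdot\|^2$, so that the two methods coincide.

\subsection{Optimality of the tail bound}
Fix $k\ge1$ and $0<\delta<1$, and let $t=\delta^{1/k}$. Take $F(x)=x$ on $\R^d$ with $d>k$. Then $\lambda=1/d$, and each step sets the chosen coordinate to zero. Let $x_0$ be a unit vector whose last $d-1$ coordinates have square $u=t/(d+k)$. The first coordinate is avoided in the first $k$ steps with probability
\[
\prod_{j=0}^{k-1}\frac{(d-1-j)u}{1-ju}\longrightarrow t^k=\delta\qquad(d\to\infty).
\]
On this event,
\[
\frac{D_k}{D_0}=1-\frac{kt}{d+k}>\frac1{1+kt/d}\ge\Big(1-\frac td\Big)^k=(1-\delta^{1/k}\lambda)^k .
\]
Together with Theorem \ref{thm:main}, this proves that for every $k$ and $\delta$,
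\[
\sup\ \mathbb P\big(D_k>(1-\delta^{1/k}\lambda)^kD_0\big)=\delta,
\]
where the supremum is over all problems and starting points covered by that theorem.

\subsection{Comparison with fixed probabilities}
Let again $F(x)=x$ with $d\ge2$, and draw the indices from any fixed distribution. Some index $j$ has probability at most $1/d=\lambda$. If $x_0$ is the $j$th unit vector, then $x_k=x_0$ with probability at least $(1-\lambda)^k$. Confidence $1-\delta$ therefore requires on the order of $\lambda^{-1}\ln(1/\delta)$ steps, whereas it adds only $\ln(1/\delta)$ steps to the bound for the residual rule.

Next let $d=2$, and let the rows be $(1,0)$ and $n-1$ copies of $(0,(n-1)^{-1/2})$. Then $\lambda=\frac12$, while uniform sampling from $x_0=(1,0)$ gives $\E[D_k]=(1-1/n)^kD_0$. So the factor $n$ removed in Theorem \ref{thm:main} is unavoidable for the nonlinear Bregman-Kaczmarz method with uniform sampling.

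\subsection{Limits on the convergence factor}\label{sec:limits}
Given $\kappa>\sqrt2$ and $M\ge\sigma$, take the two rows $(\kappa^{-1},\pm\sqrt{1-\kappa^{-2}})$ and $\varphi(u,w)=\frac12(Mu^2+\sigma w^2)$. The scaled condition number is $\kappa$, and
\[
\nu=\frac{\sigma}{\sigma+M(\kappa^2-1)}\le\frac{\kappa^2}{\kappa^2-1}\,\lambda
\]
for the exact method. In the variable $H^{1/2}x$, this method projects orthogonally onto two lines with unit normals $(\sqrt\nu,\pm\sqrt{1-\nu})$. Started on one line, it alternates between them, and
\[
D_k=(1-2\nu)^{2k}D_0 .
\]
Hence the order $\sigma/(M\kappa^2)$ of the exponent is optimal for the exact method, and $\frac{41}{80}$ in \eqref{eq:asym} cannot be replaced by a number larger than $2$. In this example $\min_{\|y\|=1}\|J\|_F/\|Jy\|\le\sqrt2$ for every $\kappa$, so Theorem \ref{thm:old} would be false with this minimum in place of $\kappa$.

Finally, for $F(x)=x$ and $x_0=(1,\dots,1)$, one has $D_{k+1}=(1-\frac1{d-k})D_k$ for $k<d$, while $\lambda=1/d$. For any fixed $k$ and $c>1$, the inequality $\E[D_{k+1}]\le(1-c\lambda)\E[D_k]$ thus fails when $d$ is large. In particular, the factor two over uniform sampling announced in the preprint version of \cite{GMMN} cannot hold as a step-by-step estimate. This is why Theorem \ref{thm:asym} uses a different Lyapunov function.

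\section{Conclusions}\label{sec:concl}
For both methods of \cite{XY}, the convergence factor $1-\lambda/n$ has been improved to $1-\lambda$. The new factor holds for all moments up to order $1/\lambda$, and it is accompanied by an optimal tail bound that is uniform in time. Near the solution, the tail bound survives without the tangential cone condition, up to a failure probability proportional to $D_0$. In the long run, residual sampling exceeds the Strohmer--Vershynin exponent by a factor of at least $\frac{41}{40}$. This last constant is not claimed to be optimal, and its best value remains open.

\end{document}
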